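# The Direct Extension of ADMM for Three-block Convex Quadratic Programs Has No Borel Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of the alternating direction method of multipliers (ADMM) converges on some three-block convex problems and fails on others. One would like a condition on the data that separates the two cases. For each fixed penalty parameter and each fixed dual step size in $(0,2)$, we construct a single convex quadratic program in which only two entries of the right-hand side are left free. Given any analytic (Suslin) set $\mathcal A\subset[0,1]$, the first entry can be fixed so that, as the second ranges over $[0,1]$, the method has a non-convergent sequence exactly on $\mathcal A$. No other sets can occur. All these instances have a unique KKT point and bounded iterates. Consequently, convergence from every starting point is not a Borel property of the data, and no class of certificates with a Borel verification condition characterizes it. For rational parameters and data, the property is $\Pi^1_1$-complete.

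**Keywords.** Alternating direction method of multipliers, Convergence criteria, Convex quadratic programming, Analytic sets

## 1 Introduction

Consider the three-block convex problem

$$\min\Big\{\sum_{i=1}^3\theta_i(x_i)\ \Big|\ \sum_{i=1}^3A_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

With a penalty parameter $\beta>0$, its augmented Lagrangian is

$$\mathcal L(x_1,x_2,x_3,\lambda)=\sum_i\theta_i(x_i)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

We study the scheme

$$\begin{cases}
x_1^{k+1}=\operatorname{Argmin}\{\mathcal L(x_1,x_2^k,x_3^k,\lambda^k)\mid x_1\in\mathcal X_1\},\\
x_2^{k+1}=\operatorname{Argmin}\{\mathcal L(x_1^{k+1},x_2,x_3^k,\lambda^k)\mid x_2\in\mathcal X_2\},\\
x_3^{k+1}=\operatorname{Argmin}\{\mathcal L(x_1^{k+1},x_2^{k+1},x_3,\lambda^k)\mid x_3\in\mathcal X_3\},\\
\lambda^{k+1}=\lambda^k-\gamma\beta\big(\sum_iA_ix_i^{k+1}-b\big).
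\end{cases}\tag{1.2}$$

The direct extension of ADMM is the case $\gamma=1$, and $\gamma<1$ gives its small step-size variant. We call (1.2) *convergent* for an instance if its sequence converges from every starting point.

Chen, He, Ye and Yuan [5] showed that the direct extension can diverge. They also gave a checkable sufficient condition for convergence, based on the orthogonality of two coefficient matrices. Other sufficient conditions use strong convexity [7, 15], a smooth and well-conditioned third block [12], or an error bound together with a small $\gamma$ [9]. On the negative side, Xu and Wang [16] recently found cycles with $A_3=I$, and proved that no interval of small step sizes works for all problems. It is natural to ask whether the two lines of work can meet in a necessary and sufficient condition.

We show that no Borel condition does this, even for convex quadratic programs. Fix $\beta>0$ and $\gamma\in(0,2)$. We construct an objective and three matrices, depending on $\beta$ and $\gamma$, for which *every analytic subset of $[0,1]$ is the exact failure set of (1.2) along some segment of right-hand sides* (Theorem 4.2). Here "analytic" means a continuous image of a Borel set. Failure sets are always analytic, so the description is complete.

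Some analytic sets are not Borel. Hence no countable combination of rank conditions, orthogonality conditions, spectral inequalities and limits characterizes convergence. Neither does the existence of a continuous Lyapunov function.

This is a different kind of obstruction from undecidability. Blondel, Bournez, Koiran and Tsitsiklis [4] proved that global convergence and global asymptotic stability are undecidable for continuous piecewise affine maps. The latter property is nevertheless characterized by Lyapunov functions. Our result excludes criteria whether or not they can be evaluated by an algorithm.

The proof borrows several devices. Encoding stacks by real numbers goes back to [11, 13], and keeping a history to make a computation injective to [3]. The link between infinite recurrence and analytic complexity is from [8]. Rectifier networks are written as complementarity problems in [1]. Adjoining an adjoint system to obtain a variational structure is an idea of [2]. The undamped mode that we use comes from the mechanism of the example in [5].

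The rest of the paper is arranged as follows. Section 2 shows that (1.2) realizes small piecewise affine perturbations of a rotation. Section 3 uses these to simulate piecewise affine programs, with control over all starting points. Section 4 proves the main result, Section 5 gives further consequences, and Section 6 concludes.

## 2 A Class of Recursions Realized by (1.2)

Rescaling the objective and the multiplier, we assume $\beta=1$. We take $\gamma\in(0,2)$ rational and keep all data rational. For irrational $\gamma$ the same proofs give real data. A complex number is called rational if its real and imaginary parts are. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ when convenient.

### 2.1 The Iterative Scheme for a Special Model

All our examples have the form

$$\min\{\theta_1(x,w)\mid x+A_2x_2+A_3x_3=b,\ w\ge0\}.\tag{2.1}$$

Here $x_1=(x,w)$, the function $\theta_1$ is a strongly convex quadratic, $\theta_2=\theta_3=0$, and $[A_2,A_3]$ has full column rank. For each $b$ the primal solution is unique, and so is the multiplier $\lambda=\nabla_x\theta_1$. All subproblems in (1.2) have unique solutions, and any convergent sequence has the KKT point as its limit.

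Put $v^k=\lambda^k+b-A_2x_2^k-A_3x_3^k$. The first subproblem minimizes $\theta_1(x,w)+\frac12\|x-v^k\|^2$ subject to $w\ge0$. Write
$$g^k=g(v^k)=v^k-x^{k+1}.$$
Let $\Pi_i$ be the orthogonal projector onto $\ker A_i^T$, and let $W=\Pi_3\Pi_2$. The next two subproblems give
$$\lambda^k+b-x^{k+1}-A_2x_2^{k+1}-A_3x_3^{k+1}=Wg^k.$$
Therefore

$$\begin{aligned}v^{k+1}&=v^k-g^k+(1+\gamma)Wg^k-\gamma\lambda^k,\\ \lambda^{k+1}&=(1-\gamma)\lambda^k+\gamma Wg^k.\end{aligned}\tag{2.2}$$

Starting points correspond to pairs with $v^0-\lambda^0-b\in\operatorname{range}[A_2,A_3]$. The sequence of (1.2) is bounded, or convergent, exactly when $(v^k,\lambda^k)$ is.

### 2.2 Evaluating a Circuit in the First Subproblem

A *circuit* is a map $E(v)=Mw$, where
$$w=(Kw+Lv+c)_+,$$
the matrix $K$ is strictly lower triangular, and all entries are rational. Circuits include the rational affine maps and are closed under composition, linear combination, maximum and minimum.

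We call $E$ *$\epsilon$-small* if it has a representation with $\|K\|,\|L\|,\|M\|\le\epsilon$. The sum of an $\epsilon$-small and an $\epsilon'$-small circuit is $(\epsilon+\epsilon')$-small. Composition with fixed linear maps multiplies $\epsilon$ by a constant.

A family of circuits is *bounded* if the dimension of $w$ and the entries of $K,L,M$ are uniformly bounded. We will use the following fact.

> **(S)** For a bounded family and any $\epsilon>0$, there is $\kappa_0>0$ such that $\kappa E$ is $\epsilon$-small for every member $E$ and every rational $\kappa\in(0,\kappa_0]$.

Indeed, replacing $w_j$ by $\tau^jw_j$ with a small fixed $\tau$ makes $K$ and $L$ small. The factor $\kappa$ then makes $M$ small.

**Lemma 2.1.** *Let $S$ and $B$ be rational matrices with $0\prec S\prec I$. There is $\epsilon_0>0$ with the following property. For each $\epsilon$-small circuit $E$ with $\epsilon\le\epsilon_0$, there is a rational strongly convex quadratic $\theta_1$ such that*
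$$\|g(v)-Sv-BE(v)\|\le\epsilon\|B^Tv\|\quad\text{for all }v.$$

**Proof.** Let $w=(w',w'')$ and define
$$\mathcal E(v,w)=\tfrac12\|w'-w''-Kw'-Lv-c\|^2+w'^Tw'',$$
$$J(v,w)=\tfrac12v^TSv+\mathcal E(v,w)+v^TBMw'.$$
The Hessian of $J$ is $\operatorname{diag}(S,I)+O(\epsilon)$, uniformly in the dimension of $w$. For small $\epsilon_0$ it is therefore positive definite, with $J_{vv}\prec I$, $J_{ww}\succeq\frac12I$ and $\|J_{vw}\|\le\frac12$.

The inequality $J_{vv}\prec I$ is equivalent to $(\nabla^2J)^{-1}\succ\operatorname{diag}(I,0)$. Thus the conjugacy relation $\theta_1^*(y,y')=J^*(y,y')-\frac12\|y\|^2$ defines a rational strongly convex quadratic $\theta_1$, and
$$J(v,w)=\min_x\{\theta_1(x,w)+\tfrac12\|x-v\|^2\}.$$
It follows that $g(v)=\nabla_vJ(v,w(v))$, where $w(v)$ minimizes $J(v,\cdot)$ over $w\ge0$.

On $w\ge0$ the function $\mathcal E(v,\cdot)$ is nonnegative. It vanishes at the point $\bar w$ whose two parts are the positive and negative parts of $K\bar w'+Lv+c$. There we have $\nabla_vJ(v,\bar w)=Sv+BE(v)$. The functions $J(v,\cdot)$ and $\mathcal E(v,\cdot)$ differ by an affine function with slope at most $\epsilon\|B^Tv\|$. Strong convexity gives $\|w(v)-\bar w\|\le2\epsilon\|B^Tv\|$, and the bound on $J_{vw}$ finishes the proof. □

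### 2.3 A Linear Model with One Undamped Mode

Lemma 2.1 is exact when $B^Tv=0$. We now build a linear model that preserves this condition. Put $\varrho=\min\{1,\gamma\}/2$.

**Lemma 2.2.** *There are rational $A_2\in\mathbb C^{4\times1}$, $A_3\in\mathbb C^{4\times3}$ and $B_0\in\mathbb C^4$, a rational Hermitian $S$ with $0\prec S\prec I$, and a rational nonreal $\omega$ with $|\omega|=1$, for which the following hold. The matrix $[A_2,A_3]$ is nonsingular and $\operatorname{range}W=\mathbb C\mathbf e_1$. Let $\mathcal M$ be the map (2.2) with $g=Sv$, restricted to $\mathbb C^4\times\mathbb C\mathbf e_1$. Then:*

(i) *$\omega$ is a simple eigenvalue of $\mathcal M$, and all other eigenvalues lie in the open disc with center $1-\varrho$ and radius $\varrho$.*

(ii) *There are rational right and left eigenvectors $(v_0,\lambda_0)$ and $\ell$ for $\omega$, with $\ell(v_0,\lambda_0)=1$, such that $B_0^*v_0=0$, and adding $B_0$ to $g^k$ adds $1$ to $\ell(v^{k+1},\lambda^{k+1})$.*

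**Proof.** Let $f(s)=((1+\gamma)s+\gamma)/(s+\gamma)$. Eliminating $\lambda$ shows that, for $s\ne-\gamma$, the number $1+s$ is an eigenvalue exactly when
$$sv=(f(s)W-I)Sv\quad\text{for some }v\ne0.\tag{2.3}$$

*Choice of the data.* Take a rational $\omega\neq1$ on the unit circle close to $1$. Put
$$s_0=\omega-1,\qquad \epsilon=|s_0|^2/\gamma,\qquad \nu=(1+\mu s_0)/f(s_0),$$
with $\mu=1$ for the moment. As $\omega\to1$,
$$1-\nu=\frac{\omega|s_0|^2}{(1+\gamma)s_0+\gamma}=\epsilon(1+o(1)).$$
Choose a rational $\kappa$ with $\epsilon/4\le\kappa^2\le\epsilon/2$, and let $\kappa'=\operatorname{Im}\nu/(\kappa\operatorname{Re}\nu)$. Then $\kappa'^2=o(\epsilon)$. So we can fix $\omega$ and $\kappa$ such that
$$0<(1+\kappa^2)(1+\kappa'^2)\operatorname{Re}\nu<1.$$
This persists when $\nu$ and $\kappa'$ are recomputed with a rational $\mu>1$ close to $1$, which we now fix.

Let $A_2=(-\kappa,1,0,0)^T$ and $A_3=[\mathbf e_2,\mathbf e_3,\mathbf e_4]$. Then
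$$W=\frac{\mathbf e_1(1,\kappa,0,0)}{1+\kappa^2},\qquad\|W\|<1.$$
Every positive rational is a sum of four rational squares. Hence there is a rational vector $g_0=(1,i\kappa',g_{03},g_{04})^T$ with $(g_{03},g_{04})\neq0$ and $\|g_0\|^{-2}=(1+\kappa^2)\operatorname{Re}\nu$. It satisfies $g_0^*Wg_0=\nu\|g_0\|^2$.

Set $v_0=(f(s_0)W-I)g_0/s_0$, so that $g_0^*v_0=\mu\|g_0\|^2$. For rational $\tau>0$ define
$$S^{-1}=I+\frac{(v_0-g_0)(v_0-g_0)^*}{(\mu-1)\|g_0\|^2}+\tau\Big(I-\frac{g_0g_0^*}{\|g_0\|^2}\Big).$$
Then $S^{-1}\succ I$ and $Sv_0=g_0$. By (2.3), $\omega$ is an eigenvalue for every $\tau$.

*Proof of (i).* The number $1+s$ lies in the required disc exactly when $\operatorname{Re}(1/s)<-\max\{1,1/\gamma\}$. As $\tau\to\infty$, $S$ tends to $g_0g_0^*/(\mu\|g_0\|^2)$. The limiting map fixes the three-dimensional space $\{g_0^*v=0,\ \lambda=0\}$ pointwise. In the quotient coordinates $(g_0^*v,g_0^*\lambda)$, its other eigenvalues $1+s$ satisfy
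$$\mu s^2+\big((1+\gamma)(1-\nu)+\gamma(\mu-1)\big)s+\gamma(1-\nu)=0.$$
One root is $s_0$, and $\operatorname{Re}(1/s_0)=-1/2$. Since $\operatorname{Re}\nu<1$ and $\gamma<2$, the other root $s_1$ satisfies
$$\operatorname{Re}\frac1{s_1}=\frac12-\frac{1+\gamma}\gamma-\operatorname{Re}\frac{\mu-1}{1-\nu}<-\frac12-\frac1\gamma<-\max\Big\{1,\frac1\gamma\Big\}.$$

It remains to consider the three eigenvalues with $s\to0$. With $g=Sv$, equation (2.3) gives
$$s\,g^*v=f(s)\,g^*Wg-\|g\|^2,\qquad g^*v>0.$$
Since $f(s)\to1$ and $\|W\|<1$, we get $s\ne0$ and $\operatorname{Re}s\le-c|s|$ for a fixed $c>0$. Thus $\operatorname{Re}(1/s)\to-\infty$, and (i) holds for large $\tau$.

*Proof of (ii).* Write $\ell(v,\lambda)=\ell_1^*v+\ell_2^*\lambda$. Adding a vector $e$ to $g^k$ adds $v_1^*e$ to the next value of $\ell$, where
$$v_1^*=\ell_1^*((1+\gamma)W-I)+\gamma\ell_2^*W.$$
The left eigenvector equations are $s_0\ell_1^*=v_1^*S$ and $(s_0+\gamma)\ell_2^*W=-\gamma\ell_1^*W$. They imply $v_1\ne0$ and $s_0v_1^*=v_1^*S(f(s_0)W-I)$.

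The last two rows and columns of $W$ vanish. If $v_1$ were a multiple of $v_0$, we would obtain $\bar s_0v_{0j}=-g_{0j}=s_0v_{0j}$ for $j=3,4$. This is impossible, because $s_0$ is nonreal and $(g_{03},g_{04})\ne0$. So some rational $B_0$ has $v_0^*B_0=0$ and $v_1^*B_0=1$. □

The damped modes still contribute to $B_0^*v$. We cancel them by adding further rows.

**Lemma 2.3.** *There are real rational matrices $A_2,A_3,S,B$ with $53$ rows, with $[A_2,A_3]$ of full column rank and $0\prec S\prec I$, a rational linear map $v\mapsto(u_1,u_2)\in\mathbb C\times\mathbb R$, and constants $C$ and $r_0\in(0,1)$, with the following property. Take $b=0$ and*
$$g^k=Sv^k+Be^k+d^k$$
*in (2.2), where $e^k\in\mathbb R^2$ and $d^k\in\mathbb R^{53}$ are arbitrary. The state splits into a coordinate $\hat z\in\mathbb C$ and damped coordinates. The latter obey an exponentially stable linear recursion driven only by $e$ and $d$, and $u_1-\hat z$ is a linear function of them. Moreover,*
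$$\begin{aligned}\|B^Tv^k\|&+|u_1^{k+1}-\omega u_1^k-e_1^k|+|u_2^{k+1}-(1-\varrho)u_2^k-e_2^k|\\&\le C_0r_0^k+C\sum_{j\le k}r_0^{k-j}\|d^j\|.\end{aligned}\tag{2.4}$$
*The constant $C_0$ depends on the starting point, and it is zero if the damped coordinates start at zero.*

**Proof.** We take a direct sum of three models. In describing them we set $d=0$. We also omit the multiplier components that equal $(1-\gamma)^k$ times their initial value, and count these among the damped coordinates.

The first model is that of Lemma 2.2, with $8$ real rows and input $B_0e_1$. Put $\hat z=\ell(v,\lambda)$. By part (i), there are rational coordinates $\xi\in\mathbb R^8$ on $\ker\ell$ in which $\mathcal M$ has a matrix $M=(1-\varrho)I+N$ with $\|N\|<\varrho$. For suitable rational $V,b_1,c_1$,
$$v=v_0\hat z+V\xi,\qquad \hat z^+=\omega\hat z+e_1,\qquad\xi^+=M\xi+b_1e_1,\qquad\operatorname{Re}B_0^*v=c_1^T\xi.$$

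The second model has $40$ rows, with $v=(v',v'')\in\mathbb R^8\times\mathbb R^{32}$. It contributes no columns to $A_2$ and contributes $\binom{I_8}0$ to $A_3$. Thus $W=\operatorname{diag}(0,I)$ and $\lambda''=v''$, and (2.2) reads
$$v'^+=v'-g',\qquad v''^+=(1-\gamma)v''+\gamma g''.$$
Choose $q\in\mathbb Q^4$ with $\|q\|^2=1/\gamma$. Put
$$E_\pm=\binom{I}{\pm I\otimes q},\qquad v_\pm=E_\pm^Tv,\qquad\Gamma=\operatorname{diag}(-I,\gamma I),$$
$$S_0=\operatorname{diag}\big(\varrho I,(1-\varrho/\gamma)I\big),\qquad S=S_0-\tfrac12(E_+NE_-^T+E_-N^TE_+^T).$$
Both $S_0$ and $I-S_0$ dominate $\varrho\operatorname{diag}(I,I/\gamma)$, while
$$|v_+^TNv_-|\le\|N\|\big(\|v'\|^2+\|v''\|^2/\gamma\big).$$
Hence $0\prec S\prec I$.

The recursion is $v^+=(1-\varrho)v+\Gamma(g-S_0v)$. We have $E_\pm^T\Gamma E_\pm=0$ and $E_\pm^T\Gamma E_\mp=-2I$. With the input $\frac12(E_+b_1+E_-c_1)e_1$, this gives
$$v_-^+=Mv_--b_1e_1,\qquad v_+^+=M^Tv_+-c_1e_1.$$
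In particular, all coordinates of this model are damped.

The third model repeats the second with $8$ replaced by $1$ and $N=0$, so it has $5$ rows. Its input is $-\frac12E_+e_2$, and we let $u_2$ be its coordinate $v_-$. Then $u_2^+=(1-\varrho)u_2+e_2$. Its coordinate $v_+$, which gives the second entry of $B^Tv$, does not respond to $e$.

The first entry of $B^Tv$ is $c_1^T\xi+\frac12b_1^Tv_++\frac12c_1^Tv_-$, with $v_\pm$ from the second model. Its response to an impulse in $e_1$ is
$$c_1^TM^jb_1-\tfrac12b_1^T(M^T)^jc_1-\tfrac12c_1^TM^jb_1=0.$$
The sum $\xi+v_-$ does not respond to $e$ either. With $v$ from the first model, define
$$u_1=\frac{v_0^*(v+Vv_-)}{\|v_0\|^2}=\hat z+\frac{v_0^*V(\xi+v_-)}{\|v_0\|^2}.$$

Now restore $d$ and the omitted components. The three expressions measured in (2.4) are linear in the damped coordinates, $e^k$ and $d^k$. They vanish for every input $e$ when $d=0$ and the damped coordinates start at zero. Superposition gives (2.4). □

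**Theorem 2.4.** *For all $n,l\ge1$ there are $\epsilon>0$, $r\in(0,1)$, rational matrices $A_2,A_3$ with $53n+l$ rows, and a rational linear map $v\mapsto z\in\mathbb C^n$ with the following property. Let $F:\mathbb C^n\times\mathbb R^l\to\mathbb C^n$ be an $\epsilon$-small circuit with $F(0,t)=0$ for all $t$. Then there is a rational $\theta_1$ such that, for (2.1) with any $b=(0,t)$:*

(i) *Every sequence of (1.2) satisfies*
$$z^{k+1}=\omega z^k+F(z^k,t)+O(r^k).\tag{2.5}$$

(ii) *For every $z^0$ there is a starting point for which the error term vanishes. It depends affinely on $z^0$ and is the KKT point when $z^0=0$.*

(iii) *A sequence of (1.2) is bounded if and only if $z^k$ is bounded. It converges if and only if $z^k\to0$.*

**Proof.** Take $n$ copies of the model in Lemma 2.3. Estimate (2.4) holds for their direct sum, with a new constant $C$. Add $l$ rows on which $A_2,A_3,B$ vanish, $S=\frac12I$ and $b=t$. Let $\hat t$ be half of the corresponding part of $v$. On these rows (2.2) gives
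$$\hat t^{k+1}-t=(1-\gamma/2)(\hat t^k-t)+O(\|d^k\|).$$
Fix $r\in(\max\{r_0,1-\gamma/2\},1)$. Fix $\epsilon_1\in(0,\epsilon_0]$ with $C\epsilon_1/(1-r_0/r)\le\frac12$.

The number $\vartheta=(\omega-1+\varrho)^{-1}$ is nonreal. For a rational $\kappa>0$, put $z=u_1+\kappa\vartheta u_2$. Define $E(v)=(e_1,e_2)\in\mathbb R^n\times\mathbb R^n$ by
$$e_1+\kappa\vartheta e_2=\kappa u_2+F(z,\hat t).\tag{2.6}$$
Choosing first $\kappa$ and then $\epsilon$ small makes $E$ $\epsilon_1$-small. Let $\theta_1$ be given by Lemma 2.1. Then $e^k=E(v^k)$ and $\|d^k\|\le\epsilon_1\|B^Tv^k\|$.

Put $Y_k=\max_{j\le k}r^{-j}\|B^Tv^j\|$. By (2.4), $Y_k\le C_0+\frac12Y_k$. Hence $d^k$, $\hat t^k-t$ and the left side of (2.4) are all $O(r^k)$. Combining this with (2.6) and the identity $1+\vartheta(1-\varrho)=\omega\vartheta$ gives (i).

Now start the damped coordinates at zero, with $\hat z^0=z^0$ and $\hat t^0=t$. Then $C_0=0$ and all errors vanish. For $z^0=0$ this state is fixed, so it is the KKT point. This proves (ii).

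Suppose $z^k\to0$. Then $F(z^k,\hat t^k)\to0$, and successively $e_2^k,u_2^k,e_1^k,u_1^k\to0$. So the damped coordinates and $\hat z^k$ tend to zero, and the sequence converges. The same argument applies to boundedness. The converse statements hold because $z$ is linear in $v$ and vanishes at the KKT point. □

## 3 A Simulation of Piecewise Affine Programs by (1.2)

For $a\ge0$, let $\operatorname{clip}(x,a)$ project each real coordinate of $x$ onto $[-a,a]$. For $t\in\mathbb R^l$, write $\bar t=(\frac12,t)$.

A *program* in an odd dimension $m$ is a finite list of at least two rules. Rule $j$ consists of rational compact boxes $X_j,Y_j\subset\mathbb R^m$ with nonempty interiors, an invertible rational affine map $f_j$, a rational matrix $N_j$, and a label $\sigma_j\in\{-1,0,1\}$. We require that the $X_j$ be pairwise disjoint, that the $Y_j$ be pairwise disjoint, and that
$$f_j(X_j)+N_j[-1,1]^{l+1}\subset Y_j.$$

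Given $\eta>0$ and $t$, a *run* is an infinite sequence $(\xi_n,a_n)$ with $a_n>0$, $\xi_n\in X_{j_n}$ and
$$\xi_{n+1}=f_{j_n}(\xi_n)+N_{j_n}\operatorname{clip}(\bar t/a_n,1),\qquad a_{n+1}=(1+\eta)^{\sigma_{j_n}}a_n.\tag{3.1}$$
We call $a_n$ the *amplitude*. The run has *margin* $\Delta$ if each $\xi_n$ has distance at least $\Delta$ from the boundary of $X_{j_n}$.

Fix a program and a rational $\Delta>0$. The number $\eta$ will be chosen below.

### 3.1 The Construction

We represent $(\xi,a)$ by $P=(P',a)=(a\xi,a)\in\mathbb R^{m+1}=\mathbb C^{(m+1)/2}$. Throughout, $a$ denotes the last real coordinate of $P$. Rule $j$ becomes
$$\Phi_j(P)=(1+\eta)^{\sigma_j}\big(af_j(P'/a)+N_j\operatorname{clip}(\bar t,a_+),\ a\big),$$
where $af_j(P'/a)$ is read as a linear function of $P$. For each $t$, this is a bijection of $\mathbb R^{m+1}$ that fixes $0$. Both $\Phi_j$ and $\Phi_j^{-1}$ are circuits in $(P,t)$.

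If $X_j=\prod_i[l_i,u_i]$, put
$$D_j(P)=\min_i\min\{P_i'-l_ia,\ u_ia-P'_i\}.$$
The cones $K_j=\{D_j\ge0\}$ meet pairwise only at $0$. So, for a large constant $\Lambda_0$, the circuit
$$\chi_j(P)=\operatorname{clip}\Big(P,\ \Lambda_0\min_{i\ne j}(-D_i(P))_+\Big)$$
equals $P$ on $K_j$ and vanishes on the other cones. Define $\chi'_j$ in the same way from the boxes $Y_j$, and let
$$f^+=\sum_j\Phi_j\circ\chi_j,\qquad f^-=\sum_j\Phi_j^{-1}\circ\chi_j'.$$
On $K_j$ we have $f^+=\Phi_j$ and $f^-\circ f^+=\mathrm{id}$. Let $\Lambda\ge50$ bound the Lipschitz constants in $P$ of $f^-$ and all $\Phi_j^{-1}$, for all $t$ and all $\eta\in(0,1]$.

Fix an integer $\mu\geq\log(2\Lambda)$. For a large prime $T$, put
$$\eta=T^{-3},\qquad\zeta=(1-\mu/T)\omega,\qquad\delta=\zeta^T.$$
Then $\exp(-2\mu)\le|\delta|\le1/(2\Lambda)\le1/100$. Let $\upsilon$ be a $T$-th root of unity nearest to $\omega$. For large $T$ it differs from $1$, so it is primitive. Choose a rational $\zeta_0$ with $|\zeta_0|<1$ and $|\zeta_0-\upsilon|\le T^{-4}$. Define
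$$\phi(P)=\delta^{-1}f^+(P)-2P+\delta f^-(P),\qquad \psi(P)=\sum_j\frac{(1+\eta)^{\sigma_j}\zeta_0^{-T}-1}{\eta}\,a(\chi_j(P)).$$
On $\bigcup_jK_j$ we have $|\psi(P)|\le3a$ and $\|\phi(P)\|\le\frac34\Lambda_1a$, where the integer $\Lambda_1$ is independent of $t$ and of the large prime $T$.

The state of the simulation consists of a clock $c\in\mathbb C$, a vector $U=(P,h)$ with $h\in\mathbb C$, and a vector $Q=(Q_P,Q_h)$ of the same size as $U$. The program advances once every $T$ iterations. The variable $h$ records whether the previous advance was accepted. We use two gates,
$$H=(\operatorname{Re}c-T|\operatorname{Im}c|)_+$$
and
$$G=\Big(\min\Big\{a,\ 2-a,\ a-4|\operatorname{Re}c-a|-4T|\operatorname{Im}c|,\ 4\operatorname{Re}h-2a,\ \tfrac2\Delta\max_jD_j(P)-a\Big\}\Big)_+.$$
If $H>0$, then $|\arg c|<1/T$. If $G>0$, then
$$0<a<2,\qquad\tfrac34a<H\le|c|<\tfrac54a,\qquad\operatorname{Re}h>\tfrac a2,\qquad\max_jD_j(P)>\tfrac{\Delta a}2.\tag{3.2}$$
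In particular, $G\le\frac43H\le\frac43|c|$ and $G\le1$ always hold.

With $e=\big(\operatorname{clip}(\phi(P),\Lambda_1H),\ \delta^{-1}G\big)$, the recursion is
$$c^+=\zeta_0\big(c+\eta\operatorname{clip}(\psi(P),3G)\big),\qquad Q^+=\zeta(Q+e),\qquad U^+=\zeta U+Q^+/T.\tag{3.3}$$
Its last two equations give
$$U^k=\zeta^k\Big(U^0+\frac kTQ^0\Big)+\sum_{j=1}^k\frac jT\,\zeta^je^{k-j}.\tag{3.4}$$

To apply Theorem 2.4, use the variables
$$z=(z_1,z_2,z_3)=\big(Tc,\ U,\ Q/(\kappa T)\big)\in\mathbb C^{m+4},$$
with $\kappa>0$ rational. The gates depend on $c$ only through $T^{-1}\operatorname{Re}z_1$ and $\operatorname{Im}z_1$. Also, $\zeta-\omega$ and $\zeta_0-\omega$ are $O(1/T)$. Thus (3.3) has the form
$$z^+=\omega z+\kappa(0,\omega z_3,0)+T^{-1}F_T(z,t),\qquad F_T(0,t)=0,$$
and for fixed $\kappa$ the circuits $F_T$ form a bounded family. By (S), Theorem 2.4 applies if we choose first $\kappa$ small and then $T$ large. We also require $r<\min\{|\zeta|,1-7\eta\}$, and that $T$ be large enough for the numerical estimates below.

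We have obtained a problem (2.1) with $53(m+4)+l$ rows, in which only $b=(0,t)$ depends on $t$. Every sequence of (1.2) satisfies (3.3) up to errors $O(r^k)$.

Since $G\le1$ and $|\zeta_0|<1$, the clock is bounded. Since $e=O(|c|)$ and $|\zeta|<1$, so are $U$ and $Q$, and they tend to zero if $c$ does. Hence **every sequence of (1.2) is bounded, and it converges if and only if $c^k\to0$.**

### 3.2 Runs and Non-convergent Sequences

We will twice use the estimate
$$\sum_{j\ge2}j\,2^j\,100^{1-j}<0.09.\tag{3.5}$$

**Lemma 3.1.** *For every run with margin $\Delta$ and all $a_n\le1$, there is a sequence of (1.2) with $c^{nT}=a_n$ for all $n$.*

**Proof.** Put $P_n=(a_n\xi_n,a_n)$. Use the starting point of Theorem 2.4(ii) with
$$c^0=a_0,\qquad U^0=(P_0,a_0),\qquad Q^0=(P_0-\delta f^-(P_0),0).$$
We show by induction that at time $nT$
$$c=a_n,\qquad P=P_n,\qquad Q_P=P_n-\delta f^-(P_n),\qquad G=H=a_n,$$
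and that both gates vanish at all other times. The identities hold for $n=0$.

Suppose they hold up to time $nT$. Neither clip is active at that time. So $c^{nT+j}=\zeta_0^{j-T}a_{n+1}$, as long as the gates stay closed afterwards. For $0<j<T$, the argument of this number is within $O(T^{-3})$ of that of $\upsilon^j\ne1$. The gates therefore do stay closed.

At time $(n+1)T$ we thus have $c=a_{n+1}$ and
$$Q_P=\delta\big(P_n-\delta f^-(P_n)+\phi(P_n)\big)=P_{n+1}-\delta P_n,\qquad P=\delta P_n+Q_P=P_{n+1}.$$
Also $P_n=f^-(P_{n+1})$. By (3.4),
$$h=\delta^{n+1}a_0+\sum_{j=1}^{n+1}j\,\delta^{j-1}a_{n+1-j}.$$
Using $a_{n+1-j}\le2^ja_{n+1}$ and (3.5), we get
$$\operatorname{Re}h\ge\big((1+\eta)^{-1}-0.02-0.09\big)a_{n+1}\ge\tfrac34a_{n+1}.$$
Together with the margin and $a_{n+1}\le1$, this gives $G=H=a_{n+1}$. □

The converse has to deal with arbitrary starting points, including those that encode nothing.

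**Lemma 3.2.** *If a sequence of (1.2) does not converge, then there is a run with $0<\limsup a_n<\infty$. For some $k_*$, its rules are determined by $P^{k_*+nT}\in K_{j_n}\setminus\{0\}$.*

**Proof.** *Step 1: the clock keeps time.* From (3.3) and $G\le\frac43|c|$,
$$|c^{k+1}-\upsilon c^k|\le6\eta|c^k|+C_1r^k.$$
Since $c^k\not\to0$, there is $k_0$ with $C_1r^{k_0}\le\eta|c^{k_0}|$ and $c^{k_0}\ne0$. This inequality persists, because $1-7\eta>r$. Therefore
$$\big|c^{k+1}/(\upsilon c^k)-1\big|\le7T^{-3}\qquad(k\ge k_0).$$
From now on all times are at least $k_0$. Over $j$ steps, $|c|$ changes by a factor of at most $2^{j/T}$.

Suppose $H^k>0$ and $H^{k+j}>0$ with $0<j<2T$. Then $|\arg\upsilon^j|\le2/T+O(T^{-2})<2\pi/T$, so $j=T$.

*Step 2: no advance is missed.* Call $k$ *accepted* if $G^k>0$. There are infinitely many accepted times, since otherwise $c^k\to0$.

Suppose $k$ is large and accepted, but $k-T$ is not. By Step 1, the $i$-th most recent accepted time before $k$ is at most $k-(i+1)T$. Apply (3.4) to $h$. The initial segment and the errors contribute $O(k|\zeta|^k)=o(|c^k|)$. The function $s\mapsto s2^s100^{1-s}$ decreases for $s\ge2$, so (3.5) gives
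$$|h^k|\le\big(\tfrac43\cdot0.09+o(1)\big)|c^k|.$$
But (3.2) requires $|h^k|>\frac25|c^k|$, a contradiction.

The large accepted times therefore form a full progression $k_n=k_*+nT$. By Step 1, both gates vanish between them.

*Step 3: the errors decay quickly.* Let $P_n,Q_n,a_n$ be the values of $P,Q_P,a$ at time $k_n$. By (3.2), there is a rule $j_n$ with $D_{j_n}(P_n)>\Delta a_n/2$, and $\phi(P_n)$ is not clipped. Hence
$$Q_{n+1}=\delta(Q_n+\phi(P_n))+O(r^{nT}),\qquad P_{n+1}=\delta P_n+Q_{n+1}+O(r^{nT}).$$
Put $\varepsilon_n=P_{n+1}-f^+(P_n)$. Eliminating $Q_n$ gives
$$\varepsilon_n=\delta^2\big(f^-(P_n)-P_{n-1}\big)+O(r^{nT}).$$
Since $P_{n-1}=f^-(f^+(P_{n-1}))$ and $r^T<|\delta|$, we obtain
$$\|\varepsilon_n\|\le\tfrac12|\delta|\,\|\varepsilon_{n-1}\|+O(|\delta|^n).$$
Thus $\varepsilon_n=O(|\delta|^n)$.

*Step 4: an exact run is nearby.* Define
$$\tilde P_n=\lim_{i\to\infty}\Phi_{j_n}^{-1}\circ\cdots\circ\Phi_{j_{i-1}}^{-1}(P_i).$$
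Consecutive terms differ by at most $\Lambda^{i-n+1}\|\varepsilon_i\|$, and $\Lambda|\delta|\le\frac12$. So the limit exists, $\tilde P_{n+1}=\Phi_{j_n}(\tilde P_n)$, and $\tilde P_n-P_n=O(|\delta|^n)$.

By Step 1 and (3.2), $a_n$ is at least a positive constant times $2^{-n}$. Hence $\tilde P_n-P_n=o(a_n)$, and $D_{j_n}(\tilde P_n)>0$ for large $n$. After increasing $k_*$, the points $\tilde P_n$ represent a run with amplitudes $(1+o(1))a_n$. These are bounded by (3.2). They do not tend to zero, because otherwise Step 1 and (3.2) would give $c^k\to0$. □

## 4 An Example with Arbitrary Analytic Failure Sets

A *Suslin scheme* on $[0,1]^l$ assigns a closed rational box $R_u\subset[0,1]^l$ to each nonempty finite sequence $u$ of natural numbers. Here boxes may be degenerate or empty. The scheme defines the set
$$\mathcal A=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{n\ge1}R_{\alpha|n},\qquad\alpha|n=(\alpha_1,\dots,\alpha_n).\tag{4.1}$$

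Every analytic subset of $[0,1]^l$ has this form. Indeed, a nonempty one is the image of a continuous map on $\mathbb N^{\mathbb N}$ [10, Section 14]. One takes for $R_u$ a box that contains the image of the sequences extending $u$, with sides exceeding the diameter of that image by at most $2^{-|u|}$.

We call $\mathcal A$ *effectively analytic* if the map $u\mapsto R_u$ can be chosen computable.

### 4.1 A Prescribed Failure Set

**Theorem 4.1.** *Let $\beta>0$ and $\gamma\in(0,2)$, and let $\mathcal A\subset[0,1]^l$ be effectively analytic. There are $\theta_1,A_2,A_3$ as in (2.1) such that, for $b=(0,t)$ with $t\in[0,1]^l$, all sequences of (1.2) are bounded and*
$$\text{(1.2) is convergent}\iff t\notin\mathcal A.$$
*The data $\theta_1,A_2,A_3$ are rational if $\beta$ and $\gamma$ are.*

**Proof.** The idea is to let the starting point carry a proposed witness $\alpha$ for (4.1). The amplitude falls while a piece of the witness is checked, and recovers if the check succeeds.

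*A Turing machine.* We use a machine $\mathsf M$ with three tracks on a two-way infinite tape. Call the cell where it starts the origin. From there to the right, the first track is read as $\alpha_1$ blanks, a symbol $\epsilon_1\in\{0,1\}^{l+1}$, then $\alpha_2$ blanks, a symbol $\epsilon_2$, and so on. This track is never changed. The second track holds a unary counter.

The third track is workspace. The machine marks the origin and the rightmost cell visited since it started, and clears the workspace of each new cell. Its behavior therefore does not depend on what this track contained initially.

The machine increases the counter by one, to $n$ say, and reads $(\alpha_i,\epsilon_i)$ for $i\le n$. It then tests whether
$$\operatorname{dist}_\infty\Big(\frac1n\sum_{i\le n}\epsilon_i,\ \{\tfrac12\}\times\bigcap_{i\le n}R_{\alpha|i}\Big)\le\frac1n.\tag{4.2}$$
If so, it returns to the origin and enters a final state that records $\epsilon_n$. If a scan never ends or the test fails, it runs forever.

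*Rounds.* Add a stack of tokens, a register $\rho\in\mathbb R^{l+1}$, and two states $\mathsf b$ and $\mathsf r$. The enlarged machine acts as follows.

| State | Action | Label |
|---|---|---|
| $\mathsf b$ | Push a marker, add $\operatorname{clip}(\bar t/a,1)$ to $\rho$, and start $\mathsf M$ | $0$ |
| Nonfinal state of $\mathsf M$ | Make one step and push a token | $-1$ |
| Final state recording $\epsilon$ | Subtract $\epsilon$ from $\rho$ and go to $\mathsf r$ | $0$ |
| $\mathsf r$, token on top | Pop it | $+1$ |
| $\mathsf r$, marker on top | Pop it and go to $\mathsf b$ | $0$ |

A *round* lasts from one visit to $\mathsf b$ until the next. The amplitude has the same value at both ends of a round and does not exceed it in between.

*The program.* Store the state, the two halves of the tape and the tokens on four stacks, the state being the top symbol of its stack. Each instruction reads the four top symbols and replaces each by a finite, possibly empty, word.

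Number the symbols, and also the instructions, by integers in $\{1,\dots,q\}$. Put
$$\iota_s(x)=\frac{x+2s-1}{2q+1},\qquad I_s=\iota_s([0,1]).$$
The intervals $I_s$ are disjoint. An infinite stack $s_1s_2\cdots$ has the code $\lim_n\iota_{s_1}\circ\cdots\circ\iota_{s_n}(0)$. This code lies at distance at least $\Delta=(2q+1)^{-2}$ from the ends of $I_{s_1}$.

Instruction $j$ gives a rule as follows.

- On a stack whose top symbol $s$ is replaced by $s_1\cdots s_i$, the side of $X_j$ is $I_s$ and the map is $\iota_{s_1}\circ\cdots\circ\iota_{s_i}\circ\iota_s^{-1}$.
- On a fifth coordinate, which records the history, the side is $[0,1]$ and the map is $\iota_j$.
- On the register the sides are $[-1,3]$, and the action is the one in the table. Thus $N_j\neq0$ only in state $\mathsf b$.

If necessary, add a constant coordinate with side $[-1,1]$ to make the dimension odd. Let $Y_j$ have history side $I_j$ and sufficiently long other sides. This defines a program. Take the problem (2.1) constructed from it in Section 3.1.

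*Failure when $t\in\mathcal A$.* Choose $\alpha$ with $t\in\bigcap_nR_{\alpha|n}$, and let $\epsilon_n=\lfloor n\bar t\rfloor-\lfloor(n-1)\bar t\rfloor$ coordinatewise. Write these on the first track. Start in state $\mathsf b$ with counter $0$, $\rho=0$ and $a_0=1$. Use codes of infinite stacks in the first five coordinates, and $0$ in the padding coordinate.

Every test (4.2) succeeds, and $\rho$ stays in $[0,2]^{l+1}$. The run therefore has margin $\Delta$. It has $a_n\le1$, with equality infinitely often. By Lemma 3.1, some sequence has $c^k\not\to0$, so it does not converge.

*Convergence when $t\notin\mathcal A$.* Suppose some sequence does not converge. Lemma 3.2 gives a run with $0<\limsup a_n<\infty$.

Each stack coordinate $x$ determines a finite or infinite word: if $x\in I_s$ for a symbol $s$ of that stack, record $s$ and continue with $\iota_s^{-1}(x)$; otherwise stop. The rules act on these words exactly as the instructions do, and along a run no word is ever empty. Padding finite words at the bottom, we see that the run follows a computation of the enlarged machine from some configuration.

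If $\mathsf b$ were visited only finitely often, then eventually all labels would be $-1$, or all would be $+1$. The amplitude would tend to $0$ or to $\infty$. So there are infinitely many rounds. They start at a common amplitude $a_*$ and read the same first track, and (4.2) holds for all large $n$.

Put $\tau=\operatorname{clip}(\bar t/a_*,1)$. The round with counter $n$ changes $\rho$ by $\tau-\epsilon_n$. Since $\rho$ stays bounded, $\frac1n\sum_{i\le n}\epsilon_i\to\tau$. The boxes are closed, so (4.2) yields
$$\tau\in\{\tfrac12\}\times\bigcap_nR_{\alpha|n}.$$
The first coordinate forces $a_*=1$. Hence $\tau=\bar t$ and $t\in\mathcal A$, a contradiction. □

For example, the irrational numbers in $[0,1]$ are effectively analytic: let $\alpha_n$ name a rational interval that avoids the $n$-th rational number. So there is a quadratic program for which the direct extension of ADMM is convergent exactly when one entry $t\in[0,1]$ of $b$ is rational.

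### 4.2 One Problem for All Failure Sets

We can now prove the main result.

**Theorem 4.2.** *Let $\beta>0$ and $\gamma\in(0,2)$. There is a convex quadratic program (2.1) with $691$ equality constraints and right-hand side $b=(0,t_1,t_2)$, $(t_1,t_2)\in[0,1]^2$, with the following properties.*

(i) *Each instance has a unique KKT point, and all sequences of (1.2) are bounded.*

(ii) *The sets*
$$\mathcal F(t_1)=\{t_2\in[0,1]:\text{(1.2) is not convergent}\},\qquad t_1\in[0,1],$$
*are exactly the analytic subsets of $[0,1]$.*

(iii) *The set of $(t_1,t_2)$ for which (1.2) is convergent is not analytic. In particular, it is not Borel.*

*Apart from $b$, the data are rational if $\beta$ and $\gamma$ are.*

**Proof.** We use the classical construction of a universal analytic set. Enumerate effectively all pairs $(u_i,Z_i)$, $i\ge1$, consisting of a nonempty finite sequence and a closed rational interval in $[0,1]$, possibly empty. Give a Suslin scheme $(R_u)$ on $[0,1]$ the code
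$$t_1=\sum_i2c_i3^{-i},$$
where $c_i=1$ if $R_{u_i}=Z_i$ and $c_i=0$ otherwise. For a binary word $c$ of length $i$, let $J_c$ be the closed interval of length $3^{-i}$ with left end $\sum_{j\le i}2c_j3^{-j}$.

We define a computable scheme on $[0,1]^2$. Read each natural number as a triple $(\alpha,i,c)$, where $c$ is a binary word of length $i$. Consider a sequence of $n$ triples with first entries $\alpha_1,\dots,\alpha_n$ and last triple $(\alpha_n,i,c)$. Assign to it the box $J_c\times Z_i$ if $u_i=(\alpha_1,\dots,\alpha_n)$ and $c_i=1$. Otherwise assign the empty box.

Let $\mathcal U$ be the resulting set. The intervals $J_c$ of a given length are disjoint. Hence the section of $\mathcal U$ at the code of $(R_u)$ is exactly the set (4.1).

Apply Theorem 4.1 to $\mathcal U$. Here $l=2$ and $m=9$, so there are $53\cdot13+2=691$ rows. This proves (i), and shows that every analytic set is some $\mathcal F(t_1)$.

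Conversely, each iterate is a continuous function of $b$ and the starting point. Non-convergence is therefore a Borel condition on this pair. Each $\mathcal F(t_1)$ is a projection of a Borel set, so it is analytic. This proves (ii).

Some analytic subset of $[0,1]$ is not Borel [10, Theorem 14.2]. Its complement is not analytic, since an analytic set with analytic complement is Borel [10, Theorem 14.11]. By (ii), this complement is a section of the convergence set. Sections of analytic sets are analytic, so (iii) follows. □

## 5 Extensions

### 5.1 Certificates of Convergence

Convergence proofs usually exhibit an auxiliary object, such as a matrix, a norm or a Lyapunov function. Theorem 4.2 limits such methods as well.

**Corollary 5.1.** *Consider the problem of Theorem 4.2. Let $\mathcal C$ be a complete separable metric space of certificates, and let $\mathcal V\subset[0,1]^2\times\mathcal C$ be a Borel set. Suppose that (1.2) is convergent at $t$ whenever $(t,C)\in\mathcal V$ for some $C$. Then some convergent instance has no certificate.*

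**Proof.** The projection of $\mathcal V$ is analytic, and the convergence set is not. □

This covers feasibility at some level of a hierarchy of matrix inequalities. It also covers the existence of a continuous function that satisfies Lyapunov inequalities.

**Remark 5.2.** In the examples of Section 4, the KKT point is not Lyapunov stable, even when it attracts every sequence. To see this, start in state $\mathsf r$ with a stack of tokens only and a small amplitude $a_0$. The proof of Lemma 3.1 applies as long as $a_n\le1$. The sequence starts within $O(a_0)$ of the KKT point and reaches $|c|\ge\frac12$. So there are convergent instances for which the distance to the solution fails to be monotone in every norm, in contrast with the contraction argument of [5, Theorem 2.4].

### 5.2 Rational Data

In this subsection $\beta>0$ and $\gamma\in(0,2)$ are rational. We recall Kleene's normal form [14, Chapter 16]. A set $P\subset\mathbb N$ is $\Pi^1_1$ exactly when there is a decidable relation $\mathcal R$ with
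$$e\notin P\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \forall n\ \ \mathcal R(e,\alpha|n).$$
This class has complete sets under computable many-one reductions. Neither a complete set nor its complement is recursively enumerable.

**Corollary 5.3.** *There is a rational problem (2.1) with $b=(0,t)$ for which the set of rational $t\in[0,1]$ at which (1.2) is convergent is $\Pi^1_1$-complete.*

**Proof.** The iteration is computable, and the Cauchy condition is arithmetical in the starting point. Quantifying over all real starting points gives a $\Pi^1_1$ statement.

For hardness, take a complete set $P$. Put $R_{(e,u)}=\{2^{-e}\}$ if $\mathcal R(e,u)$ holds, and $R_{(e,u)}=\emptyset$ otherwise. By Theorem 4.1, (1.2) is convergent at $t=2^{-e}$ if and only if $e\in P$. □

Thus no recursively enumerable collection of valid convergence proofs covers all the convergent instances of this problem.

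The counterexamples in [5, 16] come with explicit starting points. This is not always possible.

**Corollary 5.4.** *There is a rational instance of (2.1) for which (1.2) is not convergent, although it converges from every computable starting point.*

**Proof.** By a theorem of Kleene, some decidable tree of finite sequences has an infinite path but no computable one [14]. Put $R_u=\{0\}$ for $u$ in this tree and $R_u=\emptyset$ otherwise. Apply Theorem 4.1 with $t=0$. Then (1.2) is not convergent.

Suppose a non-convergent sequence had a computable starting point. Fix the integer $k_*$ of Lemma 3.2. The boxes $X_j$ are disjoint and compact, so the rule sequence $(j_n)$ is computable from the iterates. From a visit to $\mathsf b$ onward, these rules list the head movements and scanned symbols of $\mathsf M$. We could therefore compute the sequence $\alpha$ on the first track. The proof of Theorem 4.1 shows that $\alpha$ is a path of the tree, a contradiction. □

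## 6 Conclusions

For each fixed $\beta>0$ and $\gamma\in(0,2)$, we have shown that one three-block convex quadratic program realizes every analytic subset of $[0,1]$ as a failure set of (1.2). The gap between the sufficient conditions and the counterexamples for the direct extension of ADMM therefore cannot be closed by a Borel condition on the data. A smaller fixed dual step does not change this.

Our examples depend on $\beta$ and $\gamma$, and the results concern convergence from all starting points in exact arithmetic. They leave room for criteria for stronger properties, such as convergence together with Lyapunov stability. They also leave open the case of linear programs, and the description of the matrices $(A_1,A_2,A_3)$ for which (1.2) converges for all convex objectives.
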